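# How Good Can a Feature Prior Be? An Error Floor for Matrix Completion with Infinite Width ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion with an infinite width neural network is kernel regression with the neural tangent kernel (NTK). The method is adapted to an application through a *feature prior*, an arbitrary embedding of the columns. We determine what the best feature prior can achieve with ReLU activations. Consider a random matrix of rank $r$ with $n$ columns and $k$ random observations per row, where $3\le r\le k<n$. Let the prior, the depth of the fully connected network, and the ridge parameter all depend on the true column factors. With one hidden layer, we require the angles between columns of the prior to be at most $120^\circ$. The smallest expected mean squared error is then
$$(r/k)^2\,k^{-2/(r-1)}$$
up to powers of $\log k$, and up to constants for each fixed $r\ge4$. The column factors, with a constant coordinate appended, attain this rate. Given $Cn^2k^2\log k$ rows, the lower bound holds even for priors that see the whole matrix and the observation pattern. It follows from two deterministic inequalities for leave-one-out errors. With depth-dependent constants, it extends to convolutional networks with at least two hidden layers, nearest neighbor upsampling, and a $1\times1$ output filter.

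## 1 Introduction

Matrix completion asks for the missing entries of a partially observed matrix $Y$. Radhakrishnan, Stefanakis, Belkin, and Uhler [1] approach it by training an infinitely wide network to map a fixed matrix $Z$, the feature prior, to the observed entries. They show that this amounts to regression with the NTK [2] from the columns of $Z$ to each row of $Y$. The flexibility of their framework comes from $Z$. It may encode drugs, cell types, or pixel positions. It may also be the output of another completion algorithm, and in their experiments the NTK improves on that algorithm.

This raises the question of how far better priors can take the method. The survey [3] suggests that the ideal prior is the target matrix itself. However, a prior may have any dimension, any column norms, and clusters at many scales, and one might hope to use this freedom to do much better. With linear activations, a suitable prior completes a generic rank $r$ matrix exactly from $r$ entries per row, and such linear features can also be learned from data [4].

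In this work, we answer the question for random low rank matrices and ReLU networks, which are the networks used for drug screening in [1].

#### An Error Floor That No Feature Prior Removes

With $k\ge r\ge3$ observations per row, we show that the best prior built from the true column factors has error $(r/k)^2k^{-2/(r-1)}$, up to logarithmic factors (Theorem 1). The lower bound is uniform in the depth, the ridge parameter, and the dimension of the prior. Its only geometric restriction concerns nearly opposite columns in networks with one hidden layer, and some such restriction is necessary. The column factors attain the rate, which confirms the suggestion of [3] at the level of rates.

For fixed $r\ge4$, reaching error $\varepsilon$ therefore takes order $\varepsilon^{-(r-1)/(2r)}$ observations per row, where a linear network needs $r$. When there are many rows, the floor applies to every pipeline that ends with such an NTK regression, whatever the earlier steps know.

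#### From One Embedding to All Embeddings

The lower bounds for kernel methods that we know of fix the input geometry. Dimension arguments [5] choose the kernel before the target. The NTK lower bounds of [6, 7] concern spherical inputs or a random neural representation of them. In high dimension, the nonlinear part of a kernel is known to act as a ridge [7, 8], which suggests the factor $(r/k)^2$ for isotropic inputs.

The closest results concern superconvergence and saturation. Very smooth targets are interpolated at twice the usual rate [9, 10]. For a fixed kernel and input law with eigenvalues of order $j^{-\beta}$, Li, Zhang, and Lin [11] obtain the noiseless rate $k^{-2\beta+o(1)}$. With $\beta=r/(r-1)$, this is our exponent. Wenzel [12] proves inverse and saturation theorems for a fixed Sobolev kernel on a fixed domain. These results do not constrain an embedding that is chosen after the target and may change with $k$. Our main contribution is a lower bound that does.

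## 2 Matrix Completion with the Best Feature Prior

We first recall the kernel. The dual activation of the ReLU and its derivative are
$$\check\phi(\xi)=\frac{\xi(\pi-\arccos\xi)+\sqrt{1-\xi^2}}{\pi},\qquad \dot\phi(\xi)=1-\frac{\arccos\xi}{\pi}.$$
Let $Z\in\mathbb R^{p\times n}$ have nonzero columns $z_a$, and let $\zeta_{ab}$ be the cosine of the angle between $z_a$ and $z_b$. By [1, Theorem 1 and Appendix A], a fully connected network with $d$ hidden layers has the kernel
$$K(a,b)=\|z_a\|\|z_b\|\,\kappa_d(\zeta_{ab}),\qquad \kappa_d=\sum_{i=0}^{d}\check\phi^{(i)}\prod_{\ell=i}^{d-1}\dot\phi\big(\check\phi^{(\ell)}\big),\tag{1}$$
where $\check\phi^{(\ell)}$ is the $\ell$-fold composition. If row $i$ of $Y$ is observed on a set $S$, its missing entries are imputed by
$$\hat Y_{ij}=Y_{i,S}\,(K_{SS}+\lambda I)^{+}K_{Sj}.\tag{2}$$
The method of [1] is the case $\lambda=0$. We allow any ridge parameter.

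**Definition 1.** A triple $(Z,d,\lambda)$ is *admissible* if $Z$ has nonzero columns, $d\ge1$, and $\lambda\ge0$. When $d=1$, we also require $\zeta_{ab}\ge-1/2$ for all $a,b$.

Our target is $Y=UV$. The matrix $U\in\mathbb R^{m\times r}$ has standard Gaussian entries, and the columns $v_j$ of $V\in\mathbb R^{r\times n}$ are uniform on the unit sphere. Row $i$ is observed on a uniformly random set $S_i$ of $k$ columns. All these choices are independent, so the entries of $Y$ have variance one. We write
$$\mathrm{MSE}=\frac1{m(n-k)}\sum_{i=1}^m\sum_{j\notin S_i}(\hat Y_{ij}-Y_{ij})^2,\qquad \mathcal R=\Big(\frac rk\Big)^2k^{-2/(r-1)}.$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript indicates a dependence.

**Theorem 1.** *Let $3\le r\le k<n$, and take all infima over admissible triples.*

*(a) For every $m\ge1$,*
$$\mathbb E\,\inf\,\mathbb E[\mathrm{MSE}\mid V]\ \ge\ c\,\mathcal R/\log^4k .$$

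*(b) If $m\ge Cn^2k^2\log k$, then*
$$\mathbb E\,\inf\,\mathrm{MSE}\ \ge\ c\,\mathcal R/\log^4k .$$

*For $r\ge4$, both right-hand sides may be replaced by $c_r\mathcal R$.*

*(c) For every $m\ge1$, the admissible choice $z_j=(v_j,1)/\sqrt2$, $d=1$, $\lambda=0$ satisfies*
$$\mathbb E\,\mathrm{MSE}\le C\min\{\log k,\,C_r\}\,\mathcal R .$$

The proofs are in Appendices D and E. In (a), the triple may be any function of $V$. In (b), it may also depend on $U$ and on the sets $S_i$, and hence on the missing entries themselves. Both bounds hold even when only one entry per row is missing. Parts (a) and (c) also hold when all rows share one random set, so that entire columns are missing.

Part (b) limits the strategy of using an earlier imputation as the prior. If the expected error of that imputation is below the floor, the NTK step increases it.

## 3 Lower Bounds for Arbitrary Matrices through Rough Kernels

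In this section, we isolate the property of the ReLU NTK behind Theorem 1. Let $L(j)=1+\log j$.

**Definition 2.** A positive semidefinite $N\times N$ matrix $K$, with $N\ge2$, is *$B$-rough* if there are numbers $\rho_a>0$ with the following property. Put
$$\bar K(a,b)=\frac{K(a,b)}{\rho_a\rho_b},\qquad \Delta(a,b)=\max_i|\bar K(a,i)-\bar K(b,i)|,\qquad \sigma_a^2=\min_{x:\,x_a=1}x^T\bar Kx .$$
Then every index $a$ has a nonempty set $J_a$ of other indices such that
$$\Delta(a,b)\le B\,L(|J_a|)\,\sigma_a^2\qquad\text{for all }b\in J_a.$$

For a Gaussian vector with covariance $\bar K$, the number $\sigma_a^2$ is the variance of coordinate $a$ given the others. Roughness says that this variance can be small only when another column is nearly a copy of column $a$. It is a form of local nondeterminism [13]; see also Ball's bounds for distance matrices [14].

**Proposition 1.** *For every admissible triple, the kernel (1) is $10^4$-rough.*

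The proof is in Appendix B. The constant depends on neither the depth nor the dimension.

### Roughness Forces Leave-One-Out Errors

Let $y_1,\dots,y_N$ be the columns of an arbitrary matrix. Let $e_a=y_a-\hat y_a$ be the residual when column $a$ is imputed from all the others by (2). Since the norms of a prior can absorb positive scalings, we measure the distance between columns by
$$\eta(a,b)=\min\{\|sy_a-ty_b\|:\ s,t\ge0,\ \max(s,t)=1\}.$$
Let $\eta_{a,(j)}$ be the $j$th smallest of the numbers $\eta(a,b)$ with $b\ne a$, and put $\eta_a=\min_j\eta_{a,(j)}/L(j)$.

**Theorem 2.** *Let $K$ be $B$-rough with $B\ge2$, and let $\lambda\ge0$.*

*(a) If all $\eta_a$ are positive, then*
$$\sum_a\|e_a\|^2\ \ge\ \frac1{4B^2}\Big(\sum_a\eta_a^{-2}\Big)^{-1}.$$

*(b) Let $1\le T\le N$ and $\nu>0$. If $\|\sum_ax_ay_a\|\ge\nu\|x\|$ for every $x$ with at most $2T$ nonzero entries, then*
$$\sum_a\|e_a\|\,\|y_a\|\ \ge\ \frac{\nu^2\,T}{12\,B\,L(N)} .$$

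The proof is in Appendix C. Apart from $B$, the right-hand sides involve only the target matrix. The idea behind (a) is that a fitted function needs large coefficients to separate columns whose kernel rows are close, while roughness makes large coefficients produce large residuals. The unknown scales of the prior enter both steps and cancel. Part (a) gives the power of $k$ in Theorem 1, and part (b) gives the factor $r^2$.

## 4 Lower Bounds with the Convolutional NTK

For images, we let the columns of $Y$ be pixels and the rows be channels. Each channel is imputed by (2), where $K$ is now the convolutional NTK (CNTK).

**Proposition 2.** *Consider a convolutional ReLU network with $d\ge2$ hidden layers, circular padding, any strides, any nearest neighbor upsampling layers, and a $1\times1$ output filter. Suppose that the feature prior is a nonzero vector at every pixel. Then every principal submatrix of the CNTK of size at least two is $C_d$-rough.*

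The proof is in Appendix F. Theorem 2 therefore applies to these networks. So do Theorem 1(a) and (b), with lower-bound constants that also depend on $d$, because Appendix D uses no other property of the kernel. The constants do not depend on the resolution, the hidden filter sizes, or the number of channels of the prior.

## 5 Exact Completion when a Hypothesis Is Dropped

The following examples show that the assumptions on the activation, the angles, and the output filter are each needed.

**Example 1 (smoother activations).** Replace $\kappa_d$ by a power series $\kappa$ with nonnegative coefficients and $0<\kappa'(1)<\infty$. The NTK of the squared ReLU with one hidden layer is an example. Take $z_j=(\epsilon v_j,\sqrt{1-\epsilon^2})$ and $\lambda=\epsilon^2\kappa'(1)\lambda_0$ with $\lambda_0>0$. As $\epsilon\to0$,
$$\frac{K+\lambda I}{\epsilon^2\kappa'(1)}=t_\epsilon\mathbf 1\mathbf 1^T+V^TV+\lambda_0I+o(1),\qquad t_\epsilon\to\infty .$$
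This is a flat limit in the sense of [15]. By the Sherman–Morrison formula, (2) converges to ridge regression on the $v_j$ with a free intercept. Letting $\lambda_0\to0$ gives $\inf\mathrm{MSE}=0$ almost surely whenever $k\ge r+1$.

**Example 2 (opposite columns with one hidden layer).** Let $n\ge2r+2$ be even, $k=n-1$, and $\lambda=0$. Take $z_{2a-1}=-z_{2a}=v_{2a-1}-v_{2a}$.

The function $\kappa_1(\xi)$ is $\xi$ plus an even power series with positive coefficients. The even part is positive definite on pairwise nonparallel unit vectors, since high entrywise powers of their Gram matrix tend to $I$. A row $u^TV$ equals $u^TZ/2$ plus a vector that is constant on each pair. Almost surely, it therefore lies in the range of $K$, and the predictor $f$ fits the observations exactly.

The function $f(z)-f(-z)$ is linear and agrees with $u^Tz$ on at least $r$ generic, fully observed pairs. It thus equals $u^Tz$, and the missing entry is recovered exactly from its partner.

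**Example 3 (a wider output filter).** Take a $1\times n$ image with $n\ge4$ and pixels $y_a=(1,\cos\omega a,\sin\omega a)$, where $\omega=2\pi/n$. Use the one-channel prior $z_a=2+\cos\omega a$, hidden filters of width one, and an output filter of width three.

The CNTK is proportional to the sum of the outer products of three consecutive shifts of $z$. Its range is the row space of $Y$, and any three pixels determine an element of that space. With $\lambda=0$, every $e_a$ vanishes, although every $\eta_a$ is positive.

## 6 Discussion

In this work, we determined the best rate that a feature prior can give a ReLU NTK on random low rank matrices. For admissible triples, the conclusions are as follows.

- **Priors.** The true column factors are optimal up to logarithmic factors, and up to constants for fixed $r\ge4$.
- **Depth and regularization.** Neither lowers the floor.
- **Activation.** The floor comes from the kink of the ReLU. It disappears for the squared ReLU.

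#### Sharper Rates

Our bounds differ by a factor of order $\log^5k$ when $r$ grows with $k$, and a logarithmic gap also remains at $r=3$. We have not determined the rate for $r=2$.

#### Priors That See the Observation Pattern

Theorem 1(b) requires many rows with independent observation patterns. We do not know how far the number of rows can be reduced. When entire columns are missing, our lower bound covers only priors chosen without knowing which columns those are.

## References

[1] A. Radhakrishnan, G. Stefanakis, M. Belkin, and C. Uhler. Simple, fast, and flexible framework for matrix completion with infinite width neural networks. arXiv:2108.00131, 2021.

[2] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[3] E. Golikov, E. Pokonechnyy, and V. Korviakov. Neural tangent kernel: a survey. arXiv:2208.13614, 2022.

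[4] A. Radhakrishnan, M. Belkin, and D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. arXiv:2401.04553, 2024.

[5] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[6] M. Chen, Y. Bai, J. D. Lee, T. Zhao, H. Wang, C. Xiong, and R. Socher. Towards understanding hierarchical learning: benefits of neural representations. arXiv:2006.13436, 2020.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[8] T. Liang and A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. *Annals of Statistics*, 2020.

[9] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Mathematics of Computation*, 1999.

[10] T. Karvonen, G. Santin, and T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.

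[11] Y. Li, H. Zhang, and Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. arXiv:2309.13337, 2023.

[12] T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.

[13] L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 1978.

[14] K. Ball. Eigenvalues of Euclidean distance matrices. *Journal of Approximation Theory*, 1992.

[15] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 2002.

[16] L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

[17] E. O'Reilly and N. M. Tran. Stochastic geometry to generalize the Mondrian process. *SIAM Journal on Mathematics of Data Science*, 2022.

[18] S. Rippa. An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. *Advances in Computational Mathematics*, 1999.

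[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 1996.

# Appendix

## A Preliminaries on the ReLU Kernels

Functions act on matrices entrywise, $\circ$ is the entrywise product, and $M_{aa}$ is the indicator matrix of the entry $(a,a)$. We use the Schur product theorem throughout. In particular, a power series with nonnegative, summable coefficients maps Gram matrices of unit vectors to positive semidefinite matrices. Both $\check\phi$ and $\dot\phi=\frac12+\frac1\pi\arcsin$ are such series. Both take values in $[0,1]$ and equal $1$ at $1$.

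**Distances.** Let the unit vectors $u_a,u_b$ be at angle $\theta$ and distance $\chi$, so that $\theta\le\pi\chi/2$. For any unit vector $u_i$, the triangle inequality for angles gives
$$|\dot\phi(u_a^Tu_i)-\dot\phi(u_b^Tu_i)|\le\chi/2.\tag{3}$$
After one layer, the distance becomes $\chi'$, where
$$\chi'^2=2-2\check\phi(\cos\theta)=2\int_0^\theta(1-t/\pi)\sin t\,dt .$$
Hence $(1-\chi/2)\chi^2\le\chi'^2\le\chi^2$. Convexity gives $\check\phi(\xi)\le(1+\xi)/2$, so also $\chi'^2\ge\chi^2/2$. Using the first lower bound for $\chi\le1$ and the second for $\chi\ge1$, we obtain
$$\max\Big\{\frac{\chi}{\sqrt2},\ \frac{\chi}{1+\chi/2}\Big\}\le\chi'\le\chi.\tag{4}$$

The next lemma combines a comparison of power series, as in [16], with the representation of the Laplace kernel by random hyperplane partitions, as in [17].

**Lemma 1.** *Let $\zeta$ be the Gram matrix of unit vectors $u_1,\dots,u_N\in\mathbb R^p$, with $N\ge2$ and all entries at least $-1/2$. Let $\chi_{a,(j)}$ be the $j$th smallest distance from $u_a$ to the other vectors.*

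*(i) For each $a$, we have $\dot\phi(\zeta)\succeq\frac{\gamma_a}{80}M_{aa}$, where $\gamma_a=\min_j\chi_{a,(j)}/L(j)$.*

*(ii) For $0<\delta\le2$,*
$$\dot\phi(\zeta)\succeq\frac{c\,\delta}{\min\{\log N,C_p\}}\sum_{a:\ \chi_{a,(1)}\ge\delta}M_{aa}.$$

*Proof.* Fix $\tau\ge1$. The function $2-\sqrt{1-s}-\tau^{-1}\exp(-\tau\sqrt{1-s})$ is positive at $s=0$, and its derivative is
$$\frac12\int_0^\tau\exp(-t\sqrt{1-s})\,dt .$$
Since $1-\sqrt{1-s}$ has nonnegative Taylor coefficients, so do this derivative and the function itself.

With $b_j=\binom{2j}{j}4^{-j}$, we have
$$\xi\big(2-\sqrt{1-\xi^2}\big)=\xi+\sum_{j\ge1}\frac{b_j\,\xi^{2j+1}}{2j-1},\qquad \arcsin\xi=\sum_{j\ge0}\frac{b_j\,\xi^{2j+1}}{2j+1}.$$
Each coefficient of the first series is at most three times the corresponding coefficient of the second. Therefore
$$3\pi\tau\,\dot\phi(\zeta)\succeq\zeta\circ\exp\big(-\tau\sqrt{1-\zeta^2}\big).$$

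The points $X_a=u_au_a^T/\sqrt2\in\mathbb R^{p^2}$ satisfy
$$\|X_a-X_b\|=\sqrt{1-\zeta_{ab}^2}\ge\|u_a-u_b\|/2,$$
where the inequality uses $\zeta_{ab}\ge-1/2$. Cut $\mathbb R^{p^2}$ by the hyperplanes $\{\langle g,\cdot\rangle=t\}$, where the pairs $(g,t)$ form a Poisson process. Let its intensity be $\tau\sqrt{\pi/2}$ times the product of standard Gaussian measure and Lebesgue measure. Then $X_a$ and $X_b$ share a cell with probability $\exp(-\tau\|X_a-X_b\|)$.

The matrix that indicates which points share a cell is block diagonal, with blocks of ones. It dominates the sum of its blocks of size one. Let $\iota_a$ be the probability that $X_a$ is alone in its cell. Taking expectations and multiplying entrywise by $\zeta$ gives
$$\dot\phi(\zeta)\succeq\frac1{3\pi\tau}\sum_a\iota_aM_{aa},\qquad \iota_a\ge1-\sum_j\exp(-\tau\chi_{a,(j)}/2).$$

For (i), we may assume $\gamma_a>0$. Take $\tau=4/\gamma_a\ge1$. The last sum is at most $\sum_j\exp(-2L(j))<1/2$. The claim follows because $24\pi<80$.

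For (ii), the choice $\tau=2\log(2N)/\delta$ gives $\iota_a\ge1/2$ whenever $\chi_{a,(1)}\ge\delta$.

For the other term in the minimum, note that the cell of a fixed point is almost surely bounded. Indeed, among the half-spaces containing it, there are almost surely some whose outer normals are arbitrarily close to each signed coordinate vector. By translation invariance and scaling, the cell lies in the open ball of radius $C_p/\tau$ about that point with probability at least $1/2$, for some $C_p\ge1$. Thus $\tau=2C_p/\delta$ also works. ∎

**Spherical caps.** Let $D=r-1\ge2$. Let $F(t)$ be the probability that a uniform unit vector in $\mathbb R^r$ lies within distance $t$ of a given unit vector. Then
$$(t/2)^D\le F(t)\le t^D\qquad(0\le t\le2).\tag{5}$$
The distance has density proportional to $t^{D-1}(1-t^2/4)^{(D-2)/2}$. So $F(t)/t^D$ is nonincreasing, which gives the lower bound. For the upper bound, we may assume $t\le1$. If $\theta$ is the corresponding angle, then $F(t)=I(\sin\theta)/(2I(1))$, where $I(s)=\int_0^sx^{D-1}(1-x^2)^{-1/2}dx\le s^DI(1)$. Finally, $\sin\theta\le t$.

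## B Roughness of the Fully Connected NTK

*Proof of Proposition 1.* Take $\rho_a=\|z_a\|$, so that $\bar K=\kappa_d(\zeta)$. The matrix $\Sigma_\ell=\check\phi^{(\ell)}(\zeta)$ is a Gram matrix of unit vectors. Let $\chi_\ell(a,b)$ be their distances. By (4), these do not increase with $\ell$. Also $1/\chi_{d-1}\le1/\chi_0+d/2$ when $\chi_0>0$, so
$$\min\{1,d\chi_0\}\le\tfrac32\min\{1,d\chi_{d-1}\}.$$

*Upper bound on $\Delta$.* Each of the $d+1$ summands in (1) is a product of factors bounded by one in absolute value. Replacing $a$ by $b$ changes the first factor by at most $\chi_0(a,b)$. By (3), it changes each other factor by at most $\chi_0(a,b)/2$. Each summand therefore changes by at most $2\min\{1,d\chi_0(a,b)\}$, and
$$\Delta(a,b)\le4d\min\{1,d\chi_0(a,b)\}\le6d\min\{1,d\chi_{d-1}(a,b)\}.\tag{6}$$

*Lower bound on $\sigma_a^2$.* Let $\gamma$ be the number $\gamma_a$ of Lemma 1 for $\Sigma_{d-1}$. Put $q=\gamma/80$ and $d'=\max\{1,d-1\}\ge d/2$.

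For $d-d'\le\ell\le d-1$, the entries of $\Sigma_\ell$ are at least $-1/2$. This follows from $\check\phi\ge0$ if $d\ge2$, and from admissibility if $d=1$. Since $\chi_\ell\ge\chi_{d-1}$, Lemma 1(i) gives $\dot\phi(\Sigma_\ell)\succeq qM_{aa}$ for these $\ell$.

If $P_1,\dots,P_t$ have unit diagonal and dominate $qM_{aa}$, then
$$P_1\circ\dots\circ P_t=(P_1-qM_{aa})\circ\dots\circ(P_t-qM_{aa})+\big(1-(1-q)^t\big)M_{aa}\succeq\tfrac12\min\{1,tq\}M_{aa}.$$
We apply this to the summands $i=d-t$ of (1), for $1\le t\le d'$. The other summands are positive semidefinite, so
$$\sigma_a^2\ge\frac12\sum_{t=1}^{d'}\min\{1,tq\}\ge\frac{d'}4\min\{1,d'q\}\ge\frac d{1280}\min\{1,d\gamma\}.$$

*Conclusion.* Let $j$ attain the minimum that defines $\gamma$, and let $J_a$ consist of the $j$ indices nearest to $a$ in the distance $\chi_{d-1}$. For $b\in J_a$, we have $\chi_{d-1}(a,b)\le L(j)\gamma$. Then (6) gives $\Delta(a,b)\le7680\,L(j)\,\sigma_a^2$. ∎

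## C Proofs of the Leave-One-Out Inequalities

The vector $K_{Sj}$ lies in the range of $K_{SS}$, so (2) is continuous as $\lambda\downarrow0$. We may therefore assume $\lambda>0$. Put
$$\lambda_a=\lambda/\rho_a^2,\qquad \bar G=\bar K+\mathrm{diag}(\lambda_a),\qquad s_a=\frac1{(\bar G^{-1})_{aa}}=\min_{x:\,x_a=1}x^T\bar Gx\ \ge\ \sigma_a^2+\lambda_a .$$
Let $\tilde Y$ have columns $\tilde y_a=y_a/\rho_a$, and let $\alpha_a$ be the columns of $\tilde Y\bar G^{-1}$. Block inversion gives the standard leave-one-out identity [18], which here reads
$$\alpha_a=\frac{e_a}{\rho_as_a}.\tag{7}$$

*Proof of Theorem 2(a).* Let $\mathcal E^2=\sum_a\|e_a\|^2$ and $\omega_a=1/(\rho_as_a)$. If $\mathcal E>\frac14\min_a\eta_a$, the claim holds because $B\ge2$. So assume $\mathcal E\le\frac14\min_a\eta_a$.

By the definition of the $\alpha_i$,
$$\tilde y_a-\tilde y_b=\sum_i\alpha_i\big(\bar K(a,i)-\bar K(b,i)\big)+\lambda_a\alpha_a-\lambda_b\alpha_b .$$
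The left side has norm at least $\eta(a,b)\max\{1/\rho_a,1/\rho_b\}$. By (7), we have $\|\lambda_a\alpha_a\|\le\mathcal E/\rho_a$ and $\sum_i\|\alpha_i\|\le\mathcal E\|\omega\|_2$. For $b\ne a$, we also have $2\mathcal E\le\eta(a,b)/2$. It follows that
$$\frac{\eta(a,b)}{2\rho_a}\le\Delta(a,b)\,\mathcal E\,\|\omega\|_2 .$$

Fix $a$ and let $j=|J_a|$. Some $b\in J_a$ has $\eta(a,b)\ge\eta_{a,(j)}\ge L(j)\eta_a$. For this $b$, roughness gives $\Delta(a,b)\le BL(j)s_a$. The factors $L(j)$ cancel, leaving
$$\omega_a\le2B\,\mathcal E\,\|\omega\|_2/\eta_a .$$
We square, sum over $a$, and divide by $\|\omega\|_2^2$. ∎

*Proof of Theorem 2(b).* Put $\beta=BL(N)\ge1$ and $w_a=1/(\rho_a^2s_a)\le1/\lambda$. By (7),
$$H:=\tilde Y\bar G^{-1}\tilde Y^T=\sum_iw_i\,e_iy_i^T .$$
For each $a$, choose $b(a)\in J_a$, so that $\Delta(a,b(a))\le\beta s_a$. Let $I$ consist of $T$ indices with the largest $w_a$. Put $J=I\cup b(I)$, which has at most $2T$ elements.

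*Step 1: dual vectors.* For $x\in J$, let $g_x^T$ be the corresponding row of the pseudoinverse of the matrix $(y_{x'})_{x'\in J}$. Then $g_x^Ty_{x'}=\mathbf 1\{x=x'\}$ for $x,x'\in J$. Moreover, $\sum_x(g_x^Tv)^2\le\nu^{-2}\|v\|^2$ for every $v$. Define
$$Q_x=\sum_{i=1}^N|g_x^Te_i|\,|g_x^Ty_i|.$$
By Cauchy–Schwarz,
$$\sum_{x\in J}Q_x\le\nu^{-2}\sum_i\|e_i\|\|y_i\|.\tag{8}$$
We always have $g_x^THg_x\le Q_x/\lambda$. For $x\in I$, we also have $g_x^THg_x\le w_xQ_x$. This is because only $i=x$ and $i\notin J$ contribute, and these indices satisfy $w_i\le w_x$.

*Step 2: pairs.* For distinct $x,x'\in J$, let
$$\Gamma(x,x')=\bar G_{xx}+\bar G_{x'x'}-2\bar G_{xx'}\le2\Delta(x,x')+\lambda_x+\lambda_{x'} .$$
Cauchy–Schwarz in the inner product defined by $\bar G$ gives
$$\rho_x^{-2}=\big(g_x^T(\tilde y_x-\tilde y_{x'})\big)^2\le(g_x^THg_x)\,\Gamma(x,x').$$
Thus $Q_x\ge\lambda_x/\Gamma(x,x')$ for all $x\in J$, and $Q_x\ge s_x/\Gamma(x,x')$ for $x\in I$.

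*Step 3: counting.* Fix $b\in b(I)$, and let $I_b=\{a\in I:b(a)=b\}$. Let $a_0$ minimize $s_a$ over $I_b$.

For any other $a\in I_b$, the triangle inequality gives $\Delta(a,a_0)\le2\beta s_a$. Hence $\Gamma(a,a_0)\le6\beta s_a$ and $Q_a\ge1/(6\beta)$. For $a_0$ itself, we have $\Gamma(a_0,b)\le3\beta(s_{a_0}+\lambda_b)$, so $Q_{a_0}+Q_b\ge1/(3\beta)$. Therefore
$$Q_b+\sum_{a\in I_b}Q_a\ge\frac{|I_b|}{6\beta}.$$
Summing over $b$ counts each $Q_x$ at most twice, so $\sum_{x\in J}Q_x\ge T/(12\beta)$. Now apply (8). ∎

## D Lower Bounds for Random Low Rank Matrices

Let $N=k+1$, $D=r-1$, and $h=k^{-1/D}$, so that $\mathcal R=(rh/k)^2$.

**Lemma 2.** *Let $3\le r\le k$ and $B\ge2$. Let $y_1,\dots,y_N$ be independent uniform unit vectors in $\mathbb R^r$. With probability at least $1/2$, all $B$-rough kernels and all $\lambda\ge0$ satisfy*
$$\sum_a\|e_a\|^2\ge N\varepsilon,\qquad \varepsilon=\frac{c\,\mathcal R}{B^2\log^4k}.$$
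*For $r\ge4$, the same holds with $\varepsilon=c_r\mathcal R/B^2$.*

*Proof.* For unit vectors at angle $\theta$, we have $\eta(a,b)=\sin\min\{\theta,\pi/2\}\ge\|y_a-y_b\|/2$. We claim that
$$\mathbb P(\eta_a\le t)\le(\Lambda t/h)^D\tag{9}$$
holds both with $\Lambda=2L(k)$ and with $\Lambda=C_r$.

If $\eta_a\le t$, then for some $j$ at least $j$ other points lie within $2tL(j)$ of $y_a$. In particular, one point lies within $2tL(k)$, so (5) gives the first version. For the second, put $x=k(2t)^D$. We may assume $x\le1$. A union bound then gives
$$\mathbb P(\eta_a\le t)\le\sum_{j\ge1}\frac{x^jL(j)^{Dj}}{j!}\le x\sum_{j\ge1}\frac{L(j)^{Dj}}{j!},$$
and the last series converges.

If $D\ge3$, then (9) gives $\mathbb E\,\eta_a^{-2}\le3(\Lambda/h)^2$. By Markov's inequality, $\sum_a\eta_a^{-2}\le6N(\Lambda/h)^2$ with probability at least $1/2$.

If $D=2$, truncate each $\eta_a^{-2}$ at $4N(\Lambda/h)^2$. This changes nothing with probability at least $3/4$. The truncated variables have mean at most $L(4N)(\Lambda/h)^2$. So $\sum_a\eta_a^{-2}\le4NL(4N)(\Lambda/h)^2$ with probability at least $1/2$.

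Theorem 2(a) now gives the conclusion with $\varepsilon=ch^2/(B\Lambda k)^2$, divided by a further $\log k$ when $r=3$. Taking $\Lambda=C_r$ proves the second assertion. Taking $\Lambda=2L(k)$ proves the first assertion when $r\le128\log N$.

Now let $r>128\log N$, and put $T=\lfloor r/(128\log N)\rfloor\ge r/(256\log N)$. Write $y_a=g_a/\|g_a\|$ with $g_a$ standard Gaussian. The least singular value of an $r\times2T$ Gaussian matrix is below $\sqrt r-\sqrt{2T}-t$ with probability at most $\exp(-t^2/2)$ [19, Theorem II.13]. We take $t=\sqrt r/4$ and use a union bound over at most $N^{2T}\le\exp(r/64)$ sets of columns. Also, $\mathbb P(\|g_a\|>2\sqrt r)\le\exp(-r/2)$.

The hypothesis of Theorem 2(b) thus holds with $\nu=1/4$, except with probability at most $\exp(-r/64)+N\exp(-r/2)<1/2$. It gives $\sum_a\|e_a\|\ge cr/(B\log^2k)$. Cauchy–Schwarz and $h\le1$ finish the proof. ∎

*Proof of Theorem 1(a).* As before, it suffices to consider $\lambda>0$. Put $G=K+\lambda I$ and
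$$e_G(S,j)=v_j-V_SG_{SS}^{-1}G_{Sj}.$$
If $u_i^T$ is row $i$ of $U$, then $Y_{ij}-\hat Y_{ij}=u_i^Te_G(S_i,j)$. Hence
$$\mathbb E[\mathrm{MSE}\mid V]=\mathbb E_{S,j}\|e_G(S,j)\|^2,$$
where $S$ is a uniform $k$-set and $j$ is uniform outside $S$. Equivalently, $S\cup\{j\}$ is a uniform $N$-set, $j$ is uniform in it, and $e_G(S,j)$ is a leave-one-out residual for that set of columns of $V$.

Let $q(V)$ be the fraction of $N$-sets whose columns satisfy the conclusion of Lemma 2 with $B=10^4$. Then $\mathbb E\,q(V)\ge1/2$. Proposition 1 applies to every set of columns of an admissible prior. Thus $\mathbb E[\mathrm{MSE}\mid V]\ge\varepsilon\,q(V)$ for all admissible triples simultaneously. ∎

*Proof of Theorem 1(b).* Condition on $V$, and define
$$f_G(u,S,j)=\min\Big\{1,\ \frac{(u^Te_G(S,j))^2}{N\varepsilon}\Big\}.$$
A standard Gaussian exceeds one in absolute value with probability above $0.3$. Also, $\sum_a\min\{1,x_a\}\ge\min\{1,\sum_ax_a\}$ for $x_a\ge0$. The preceding argument therefore gives $\mathbb Ef_G\ge0.3\,q(V)/N$ for every admissible $G$.

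For $0\le t<1$, the condition $f_G(u,S,j)>t$ is equivalent to
$$\big(\det G_{SS}\cdot u^Te_G(S,j)\big)^2-tN\varepsilon(\det G_{SS})^2>0 .$$
The left side is a polynomial of degree at most $2k$ in the $n^2$ entries of $G$. By Warren's bound [20], any $M\ge n^2$ such polynomials have at most $(CkM/n^2)^{n^2}$ sign patterns. For each $t$, the sets $\{f_G>t\}$ therefore have VC dimension at most $Cn^2\log k$.

For a class of VC dimension $v$, the expected maximal difference between probabilities and frequencies in $m$ independent samples is at most $C\sqrt{v/m}$ [21, Theorem 8.3.23]. Draw $j_i$ uniformly outside $S_i$, independently for each row. Integrating over $t$ yields
$$\mathbb E\Big[\inf_G\frac1m\sum_if_G(u_i,S_i,j_i)\ \Big|\ V\Big]\ge\frac{0.3\,q(V)}N-C\sqrt{\frac{n^2\log k}m}.$$

For every $G$, the MSE is at least $N\varepsilon$ times the expectation of $\frac1m\sum_if_G(u_i,S_i,j_i)$ over the $j_i$. Moving the infimum inside this expectation can only decrease it. Thus
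$$\mathbb E\,\inf\mathrm{MSE}\ge\varepsilon\Big(0.15-CN\sqrt{n^2\log k/m}\Big).$$
This is at least $\varepsilon/10$ when $m$ is at least a sufficiently large absolute constant times $n^2k^2\log k$. ∎

## E The Column Factors Attain the Rate

*Proof of Theorem 1(c).* Keep $D=r-1$ and $h=k^{-1/D}$. The prior defines the kernel $g(x,x')=\kappa_1((1+x^Tx')/2)$ on the unit sphere. Let $\mathcal H$ be its reproducing kernel Hilbert space.

For a finite set $S$, let $\Pi_S$ be the orthogonal projection onto the span of the $g(\cdot,x)$ with $x\in S$. This projection is kernel interpolation on $S$. Put $g_S(\cdot,x)=(I-\Pi_S)g(\cdot,x)$. Let $f_l(x)=x_l$, and let $e_S(x)\in\mathbb R^r$ have coordinates $(f_l-\Pi_Sf_l)(x)$. Then
$$\mathbb E\,\mathrm{MSE}=\mathbb E\|e_S(x)\|^2,$$
where $x$ and the $k$ points of $S$ are independent and uniform.

We use three properties of $g$. First, the first inequality in (6) with $d=1$ gives $g(x,x)-g(x,x')\le3\|x-x'\|$. Hence
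$$g_S(x,x)\le6\,\mathrm{dist}(x,S).\tag{10}$$

Second, $g$ is a power series in $x^Tx'$ with nonnegative coefficients, and its linear coefficient is at least $1/2$. By symmetry, $\mathbb E_{x'}[g(x,x')\,x']=\mu x$, where $\mu=\mathbb E[g(x,x')\,x^Tx']\ge1/(2r)$. Thus $f_l\in\mathcal H$, and
$$\langle f,f_l\rangle_{\mathcal H}=\mu^{-1}\,\mathbb E[f(x)x_l]\qquad(f\in\mathcal H).\tag{11}$$

Third, consider $N\in\{k+1,k+2\}$ points, and let $\delta_a$ be the distance from $x_a$ to its nearest neighbor. We have $\kappa_1(\zeta)\succeq\zeta\circ\dot\phi(\zeta)$. For $0<\delta\le1$, Lemma 1(ii) therefore gives
$$\big(g(x_a,x_b)\big)_{a,b}\succeq\frac\delta\Lambda\sum_{a:\ \delta_a\ge\delta}M_{aa},\qquad \Lambda=C\min\{\log k,C_r\}.\tag{12}$$
The same lemma shows that the kernel matrix of any finite set of distinct points is invertible.

*Step 1: the error in $\mathcal H$.* We combine the duality behind superconvergence [9] with a recursion of the kind used for greedy algorithms [22]. Let $R(S)=\sum_l\|f_l-\Pi_Sf_l\|_{\mathcal H}^2$, and let $R_j$ be its mean over $j$ random points. By (11) and orthogonality,
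$$R(S)=\mu^{-1}\mathbb E_x[x^Te_S(x)],\qquad R(S)-R(S\cup\{x\})=\frac{\|e_S(x)\|^2}{g_S(x,x)}.$$
For $|S|=j\ge1$, the bounds (5) and (10) give
$$\mathbb E\,g_S(x,x)\le6\int_0^\infty\exp(-j(t/2)^D)\,dt\le12j^{-1/D}.$$
By Cauchy–Schwarz, $\mu^2R_j^2\le12j^{-1/D}(R_j-R_{j+1})$. As long as $R_{j+1}>0$, this implies $1/R_{j+1}-1/R_j\ge\mu^2j^{1/D}/12$. Summing over $j$ yields
$$R_j\le Cr^2j^{-1-1/D}\qquad(j\ge2).$$

*Step 2: the coefficients.* Let $S'$ consist of $N\in\{k+1,k+2\}$ random points. Let $\alpha_a\in\mathbb R^r$ be the coefficient of $g(\cdot,x_a)$ in $(\Pi_{S'}f_l)_{l\le r}$. Remove the first $\lfloor N/2\rfloor$ points to obtain $S''$. At a removed point, the difference of the two interpolants has coefficient $\alpha_a$. By (12),
$$R(S'')\ge\sum_l\|\Pi_{S'}f_l-\Pi_{S''}f_l\|_{\mathcal H}^2\ge\frac\delta\Lambda\sum_{a\le N/2}\|\alpha_a\|^2\,\mathbf 1\{\delta_a\ge\delta\}.$$
Step 1 and exchangeability give, for every $a$,
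$$\mathbb E\big[\|\alpha_a\|^2\,\mathbf 1\{\delta_a\ge\delta\}\big]\le CWh/\delta,\qquad W=\Lambda r^2/k^2.\tag{13}$$

*Step 3: the error at each scale.* Let $|S|=k$. For $0<\delta\le1$, put
$$A(\delta)=\mathbb E\big[\|e_S(x)\|^2\,\mathbf 1\{\delta\le\mathrm{dist}(x,S)<2\delta\}\big].$$
With the coefficients for $S'=S\cup\{x\}$, we have $e_S(x)=g_S(x,x)\alpha_x$. Thus (10) and (13) give $A(\delta)\le CWh\delta$.

For large $\delta$, we improve this by adding one more independent point $x'$. Consider the event
$$\Omega=\{\delta\le\mathrm{dist}(x,S)<2\delta,\ \ \delta/8\le\|x-x'\|<\delta/2\}.$$
Given $x$ and $S$, the second condition has probability at least $(\delta/4)^D-(\delta/8)^D\ge(\delta/8)^D$, by (5). With the coefficients for $S'=S\cup\{x,x'\}$, we have
$$e_S(x)=g_S(x,x)\,\alpha_x+g_S(x,x')\,\alpha_{x'}.$$
On $\Omega$, both kernel values are at most $15\delta$ in absolute value, by (10) and Cauchy–Schwarz.

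On $\Omega$, the points $x$ and $x'$ are also each other's nearest neighbors in $S'$, at distance at least $\delta/8$. By exchangeability, prescribing which point is the nearest neighbor divides the expectation in (13) by $k+1$. Hence
$$(\delta/8)^DA(\delta)\le\mathbb E\big[\|e_S(x)\|^2\mathbf 1_\Omega\big]\le CWh\delta/k .$$

Since $1/k=h^D$ and $D\ge2$, the two bounds combine to
$$A(\delta)\le CWh\delta\,\min\{1,(8h/\delta)^2\}.$$
Summing over $\delta=1,\frac12,\frac14,\dots$ gives $\mathbb E\,\mathrm{MSE}\le CWh^2=C\Lambda\mathcal R$. ∎

## F Roughness of the CNTK

*Proof of Proposition 2.* We use the recursion in [1, Appendices J–L]. It maintains two positive semidefinite matrices $\Sigma$ and $\Theta$, indexed by the pixels of the current layer. Initially, both equal the Gram matrix of the prior vectors. Write $\Sigma(a,b)=u_a^Tu_b$, $\rho_a=\|u_a\|$, and $\zeta_{ab}=\Sigma(a,b)/(\rho_a\rho_b)$. There are two kinds of steps.

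- A *mixing step* replaces each $X\in\{\Sigma,\Theta\}$ by $\sum_\psi w_\psi X(\psi a,\psi b)$, for some pixel maps $\psi$ and positive weights $w_\psi$. This covers sums over filter positions, strides, and nearest neighbor upsampling.
- A *ReLU step* sets $\Sigma'(a,b)=\rho_a\rho_b\check\phi(\zeta_{ab})$ and $\Theta'=\Sigma'+\Theta\circ\dot\phi(\zeta)$.

With a $1\times1$ output filter, the CNTK is the matrix $\Theta'$ of the $d$th ReLU step. Any resampling after this step commutes with it and can be moved before it. All $\rho_a$ stay positive. After $\ell$ ReLU steps, $\Theta(a,a)=(\ell+1)\rho_a^2$, and so $|\Theta(a,b)|\le(\ell+1)\rho_a\rho_b$.

We claim that after $\ell$ ReLU steps, for all $s,t\ge0$ and all pixels $a,b,i$,
$$|s\Theta(a,i)-t\Theta(b,i)|\le C_\ell\,\|su_a-tu_b\|\,\rho_i.\tag{14}$$
This holds initially with $C_0=1$. Mixing steps preserve it, by Cauchy–Schwarz.

For a ReLU step, we may assume $t\rho_b\le s\rho_a$. Let $\chi=\|u_a/\rho_a-u_b/\rho_b\|$, and let the vectors $u_a'$ have Gram matrix $\Sigma'$. The identity
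$$\|su_a-tu_b\|^2=(s\rho_a-t\rho_b)^2+st\rho_a\rho_b\chi^2$$
and (4) give
$$t\rho_b\chi\le\|su_a-tu_b\|\le\sqrt2\,\|su'_a-tu'_b\|.$$
By (3) and (14),
$$\big|s\Theta(a,i)\dot\phi(\zeta_{ai})-t\Theta(b,i)\dot\phi(\zeta_{bi})\big|\le\Big(C_\ell+\frac{\ell+1}2\Big)\|su_a-tu_b\|\,\rho_i .$$
Adding the contribution of $\Sigma'$ proves (14) with $C_{\ell+1}=1+\sqrt2\,(C_\ell+(\ell+1)/2)$.

Now consider the last ReLU step, restricted to any set of at least two pixels. Taking $s=1/\rho_a$ and $t=1/\rho_b$ in (14) after this step, and using (4), we get
$$\Delta(a,b)\le C_d\,\|u_a/\rho_a-u_b/\rho_b\|.$$
Since $d\ge2$, the cosines $\zeta_{ab}$ that enter this step are nonnegative. Lemma 1(i) and $\Theta'\succeq\Theta\circ\dot\phi(\zeta)$ then give $\sigma_a^2\ge\gamma_a/80$.

Let $j$ attain the minimum that defines $\gamma_a$, and let $J_a$ consist of the $j$ pixels whose vectors $u_b/\rho_b$ are nearest to $u_a/\rho_a$. Every $b\in J_a$ satisfies $\Delta(a,b)\le80\,C_d\,L(j)\,\sigma_a^2$. ∎
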